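# Projection Learning, One Projection at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant's projection learning theorem combines attribute-efficient learners for overlapping subdomains into one learner for the whole domain. Its mistake bounds were obtained by treating the errors of the component learners as noise and analyzing Winnow under that noise. We obtain the same bounds directly from a closed formula for each weight. Winnow's own bounds, with or without noise, then follow as a special case. We also prove the theorem for an arbitrary combining algorithm, and shorten the proof of the accompanying result on decision lists.

**Keywords:** attribute-efficient learning, projection learning, mistake bounds, Winnow algorithm

## 1. Introduction

A concept that is hard to learn as a whole may be easy to learn in each of the few contexts where it occurs. The learner then has two things to discover: which of many contexts matter, and which of many variables matter in each. Ideally the irrelevant candidates of both kinds would cost almost nothing.

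For variables, Littlestone (1988) achieved this with Winnow, which learns a disjunction of $k$ out of $n$ variables with $O(k\log n)$ mistakes. Valiant (1999) added contexts, which he called projections. He runs one learner in each projection and combines their predictions with a learner for disjunctions. His analysis has three stages:

1. Winnow is analyzed under false labels, using three separate counts of corruption (his Theorem 3.1).
2. The mistakes of the lower learners are converted into false labels for the upper one (his main result, Theorem 4.1).
3. The first result is substituted into the second, at both levels.

Related analyses of Winnow under noise are due to Littlestone (1991) and to Auer and Warmuth (1998).

Our purpose is to replace these stages by one observation. When the combined algorithm errs, Winnow's update to a projection containing the example can be described as follows: *double its weight if the label is positive, and halve its weight if its own learner erred.* The weights are bounded, so inside any one projection the combined algorithm's false negatives can exceed that learner's mistakes only by a logarithmic term. Summing over the relevant projections bounds the false negatives, and these in turn bound the false positives.

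This argument needs no noise model and no prior mistake bound for Winnow. It also covers the lower level, because Winnow is itself the combined algorithm with constant lower learners. All of Valiant's constants are recovered.

Several ingredients are borrowed. The two estimates on the size of the weights are Littlestone's, in the form Valiant uses. Accounting separately for each predictor on the trials where it is active comes from work on specialists, or sleeping experts (Blum, 1997; Freund, Schapire, Singer, & Warmuth, 1997; Blum & Mansour, 2007). Sloan, Szörényi and Turán (2003), who studied projective DNF and its revision, already describe projections as specialized experts. The same view underlies multi-group learning (Blum & Lykouris, 2019; Tosh & Hsu, 2021; Ardeshir, Deng, Hsu, & Liu, 2026; Okoroafor, 2026), where the combining rules differ from Valiant's.

What we believe to be new is the reading of the update given above, and the resulting reversal in which Winnow's bounds follow from the projection argument. When the combining algorithm is an arbitrary black box, its noise tolerance is a hypothesis and only a count remains. Our proof of that part is Valiant's count in shorter form, and we claim no new idea for it.

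## 2. Concept classes

Let $X_n=\{0,1\}^n$. A *projection* $\rho$ is a subset of $X_n$, identified with its indicator function. Fix a set $R$ of $r\ge1$ projections, a concept class $C$, and a subdomain $X'_n\subseteq X_n$ containing all the examples. A *projective disjunction over* $(C,R)$ is a function

$$c=\bigvee_{\rho\in S}\rho\,c_\rho,\qquad S\subseteq R,\quad c_\rho\in C,$$

such that $\rho c=\rho c_\rho$ on $X'_n$ for each $\rho\in S$. The learner does not know $S$. We use just two properties.

* **Covering.** Every positive example lies in some $\rho\in S$.
* **Agreement.** For $\rho\in S$, the examples lying in $\rho$ are labelled according to $c_\rho$.

## 3. Mistake-bounded learning

In each *trial* a learner receives an example $x$, predicts a bit, and is told the label $y$. A mistake is a *false negative* if $y=1$ and a *false positive* if $y=0$. Our bounds do not depend on the number of trials, so it suffices to consider finite sequences. Logarithms have base 2.

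An algorithm $A$ has bounds $\pi_A,\nu_A$ if it makes at most $\pi_A$ false positives and $\nu_A$ false negatives on every sequence labelled by a member of $C$ with at most $k$ relevant variables. Valiant writes these as $\pi_A(n;k;0;0)$ and $\nu_A(n;k;0;0)$. We use his version of Winnow.

**Algorithm W.** For inputs $v\in\{0,1\}^r$, keep weights $w_1,\dots,w_r$, initially all 2. Predict 1 exactly when $\sum_j w_jv_j>r$. After a false negative, double each $w_j$ with $v_j=1$. After a false positive, halve each such $w_j$.

The remaining definitions serve only to state results in Valiant's form. Given trials $(v,y)$ and a set $S$ of coordinates, call a trial *ordinary* if $y=\bigvee_{j\in S}v_j$. Define:

* $fpl$, the number of trials with $y=1$ and $v_j=0$ for all $j\in S$;
* $fnlm$, the number of pairs (trial, $j\in S$) with $y=0$ and $v_j=1$.

An algorithm $B$ has bounds $\pi'_B(r;m;a;b)$ and $\nu'_B(r;m;a;b)$ if these limit its false positives and false negatives on ordinary trials whenever $|S|\le m$, $fpl\le a$ and $fnlm\le b$. Charging only for ordinary trials is Valiant's convention.

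## 4. The projection learning algorithm

**Algorithm Y.** Keep a copy $A_\rho$ of $A$, with current hypothesis $h_\rho$, for each $\rho\in R$. Keep one copy of $B$ on $r$ inputs. For each example $x$:

1. Set $v_\rho=\rho(x)h_\rho(x)$ for all $\rho$, and output the prediction of $B$ on $v$.
2. On receiving $y$, update $B$ with $(v,y)$, and update each $A_\rho$ such that $x\in\rho$ with $(x,y)$.

Let $P$ and $N$ count all the false positives and false negatives of Y. Let $\pi_Y$ and $\nu_Y$ count those on trials that are ordinary for $B$, relative to the set $S$ of the target.

**Theorem 4.1.** *Let the target be a projective disjunction over $(C,R)$ with $|S|\le m$ and at most $k$ relevant variables in each $c_\rho$. Let $A$ have bounds $\pi_A,\nu_A$.*

*(a) If $B=W$, then*

$$N\le m(\log r+\pi_A+\nu_A),\qquad P\le 2N+2,\qquad \nu_Y\le m(\log r+\pi_A).$$

*(b) If $B$ is any algorithm with bounds $\pi'_B,\nu'_B$, then*

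$$\pi_Y\le\pi'_B(r;m;m\nu_A;m\pi_A),\qquad \nu_Y\le\nu'_B(r;m;m\nu_A;m\pi_A).$$

*If the bounds for $B$ cover all trials, the same inequalities hold for $P$ and $N$.*

Part (b) is Valiant's Theorem 4.1. Part (a) contains the result of substituting his Theorem 3.1 into it, and its proof does not use (b).

**Proof:** (a) For the moment, let the labels and the learners $A_\rho$ be arbitrary. Among the trials in which Y errs and $x\in\rho$, let $N_\rho$ count those with $y=1$, and let $E_\rho$ count those in which $A_\rho$ also errs.

Only these trials can change $w_\rho$. In each of them, W has the net effect of doubling $w_\rho$ if $y=1$ and halving it if $A_\rho$ errs. Indeed, for $(y,h_\rho(x))=(1,1),(1,0),(0,1),(0,0)$, both descriptions give the factors $2,1,\tfrac12,1$. Therefore

$$w_\rho=2^{\,1+N_\rho-E_\rho}.$$

A weight increases only when it is part of a sum that is at most $r$, so $w_\rho\le 2r$ always. Hence

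$$N_\rho\le\log r+E_\rho. \tag{1}$$

The total weight starts at $2r$. A false negative adds at most $r$ to it. A false positive halves a sum exceeding $r$, so it removes more than $r/2$ and leaves more than $r/2$. Thus $r/2<\sum_\rho w_\rho\le 2r+rN-rP/2$, and since $P$ and $N$ are integers,

$$P\le 2N+2. \tag{2}$$

Now use the target. Covering gives $N\le\sum_{\rho\in S}N_\rho$, and agreement gives $E_\rho\le\pi_A+\nu_A$ for $\rho\in S$. Summing (1) over $S$ gives the bound on $N$.

For $\nu_Y$, first cancel from both sides of (1) the false negatives that Y shares with $A_\rho$. What remains shows that, for $\rho\in S$, at most $\log r+\pi_A$ false negatives of Y have $v_\rho=1$. Every ordinary false negative has $v_\rho=1$ for some $\rho\in S$, so summing again finishes (a).

(b) A pair counted by $fnlm$ is a false positive of $A_\rho$ for some $\rho\in S$. A trial counted by $fpl$ lies in some $\rho\in S$ by covering, and is a false negative of that $A_\rho$. Agreement therefore gives $fnlm\le m\pi_A$ and $fpl\le m\nu_A$. The predictions of Y are those of $B$, so the bounds for $B$ apply. □

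The same proof has already analyzed Winnow. The next statement is Valiant's Theorem 3.1.

**Corollary 4.2.** *Algorithm W on $n$ variables has bounds*

$$\nu'_W(n;k;a;b)=k\log n+b,\qquad \pi'_W(n;k;a;b)=2(k\log n+a+b+1).$$

**Proof:** W is Algorithm Y with $B=W$, $R=\{x_1,\dots,x_n\}$, and lower learners that always predict 1. These learners err only when $y=0$, so $\sum_{\rho\in S}E_\rho\le fnlm\le b$. By (1), at most $k\log n+b$ false negatives are ordinary. The others number at most $fpl\le a$. Now apply (2). □

Setting $a=b=0$ gives $(\pi_A,\nu_A)=(2k\log n+2,\;k\log n)$ for monotone disjunctions of at most $k$ variables. Complementing the inputs, labels and predictions gives a learner for monotone conjunctions, with the two bounds interchanged. We obtain Valiant's Corollaries 4.1 and 4.2.

**Corollary 4.3.** *Suppose $A$ has either of these pairs of bounds, and $B$ is W or any algorithm with the bounds of Corollary 4.2. Then*

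$$\pi_Y\le 6mk\log n+2m\log r+4m+2,$$

$$\nu_Y\le\begin{cases}2mk\log n+m\log r+2m&\text{for the disjunction pair,}\\ mk\log n+m\log r&\text{for the conjunction pair.}\end{cases}$$

*For $B=W$ the first bound also holds for $P$, and $N\le 3mk\log n+m\log r+2m$.*

**Proof:** In both cases $\pi_A+\nu_A=3k\log n+2$. Substitute into part (a) if $B=W$, and into part (b) otherwise. □

Our formulation makes explicit two points that the original proof relies on. The theorem is false without either one, so neither weakens it.

First, trials left uncharged for $B$ must also be left uncharged for Y. Take $R=\{X_n\}$ with $n\ge3$, and let $C$ consist of the indicators of single points. Predicting 0 everywhere except at a point already seen to be positive gives $\pi_A=0$ and $\nu_A=1$. If (b) and Corollary 4.2 bounded all mistakes of Y, they would allow no false negatives and four false positives. No algorithm achieves this. To avoid false negatives it must predict 1 on each new point until the positive one appears, which can cost $2^n-1$ false positives. The bounds on $N$ and $P$ in (a) need no such convention.

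Second, $B$ must be updated on the vector on which it predicted. Valiant's printed pseudocode instead recomputes $v$ after updating the $h_\rho$, and this can cause infinitely many mistakes. Take $n=r=2$, $A=B=W$, $R=\{\bar x_2,X_2\}$ and $c=\bar x_2x_1$, and alternate the examples $(1,0)$ and $(1,1)$. The learner for $X_2$ has its first weight alternate between 2 and 4, so it always rejects $(1,0)$ before updating and accepts it afterwards. On $(1,0)$, therefore, $B$ predicts 0 from at most one active input, but is updated on $v=(1,1)$, which it classifies correctly. On the example $(1,1)$ at most one input is active, and $B$ is again correct. So $B$ never changes, and every positive example is missed.

## 5. Sequential structures

Valiant's remaining theorem, which is independent of the above, also follows from a closed formula for the weights.

A *decision list* has $m$ tests from $R$, each leading to a leaf labelled 0 or 1. The first satisfied test determines the output. If none is satisfied, a default leaf is used, whose label differs from that of the last test. The list has *degree* $d$ if $d$ leaves are labelled 1. It has $t$ *alternations* if its leaves form at most $t+1$ constant runs.

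Representing such lists by rapidly growing weights is folklore; for learning algorithms see Nevo and El-Yaniv (2002). A telescoping choice of weights replaces Valiant's two inductions and removes a factor of 2 from his second bound.

**Theorem 5.1.** *A decision list with $m$ tests and degree $d$ is equivalent to an inequality $\sum w_i\rho_i>\tau$ with integer coefficients and threshold, and with $\sum|w_i|<(2m/d)^d$. If it has $t$ alternations, one can achieve $\sum|w_i|<(m/t+1)^t$.*

**Proof:** Divide the tests into consecutive, possibly empty blocks, each having a single label. Let their sizes be $b_1,\dots,b_s$, counting from the end of the list, and put $T_j=\prod_{i\le j}(1+b_i)$ with $T_0=1$. Give each test in block $j$ the weight $T_{j-1}$ if its label is 1, and $-T_{j-1}$ otherwise.

Since $b_jT_{j-1}=T_j-T_{j-1}$, the magnitudes in blocks $1,\dots,j$ sum to $T_j-1$. The first satisfied test thus outweighs all the blocks after its own, and determines the sign of the sum. Take $\tau=0$ if the default is 0, and $\tau=-1$ otherwise. The total magnitude is $T_s-1$.

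With $t$ alternations, $t$ blocks suffice, and the arithmetic-geometric mean inequality gives $T_s\le(m/t+1)^t$. With degree $d$, cut the list after each 1-leaf. This gives $d$ segments with $\ell_1,\dots,\ell_d\ge1$ tests, where $\sum\ell_i=m$. Split each segment into two blocks, its last test and the rest. Then $T_s=\prod_i 2\ell_i\le(2m/d)^d$. □

## 6. Conclusion

Each upper-level weight in projection learning records the difference between two counts: the false negatives of the whole algorithm inside one projection, and the mistakes it shares with that projection's learner. Together with Littlestone's two weight estimates, this fact gives the bounds at both levels.

Inequalities (1) and (2) assume nothing about the labels. They therefore remain informative when no projective disjunction fits the data, provided that a few projections with accurate learners cover most of the positive examples.
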